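# Parallel Sampling from the Ising $p$-Spin Model up to the Stochastic Localization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a parallel sampler for the zero-field Ising mixed $p$-spin model at every temperature above the stochastic localization threshold of El Alaoui, Montanari and Sellke. For any $\varepsilon>0$ it runs in $O(\log^3 n\,\log(n/\varepsilon))$ parallel time with $\mathrm{poly}(n/\varepsilon)$ work. Its total variation error, averaged over the disorder, is at most $\varepsilon$. The range of temperatures contains every mixture with $\sum_p p\beta_p^2<1$, and in particular the whole phase $\beta<1$ of the Sherrington–Kirkpatrick model.

Anari, Das and Haqi obtained time $\widetilde O(n^{1/3})$ in total variation, and polylogarithmic time in normalized Wasserstein distance, assuming that $\sum_p\beta_p\sqrt{p^3\ln p}$ is small. Our algorithm attaches exact importance weights to a Picard simulation of stochastic localization. The analysis uses the Kac–Rice formula to follow one solution of the TAP equation along the entire path.

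## 1 Introduction

Many problems in counting, inference and physics ask for a sample from a law proportional to $e^{H(x)}$, where $H$ is easy to evaluate and the normalization is not. Mean-field spin glasses are a standard average-case test for such algorithms. We consider the Ising mixed $p$-spin model on $\{\pm1\}^n$ with no external field:
$$H(x)=\sum_{p=2}^P\frac{\beta_p\sqrt{p!}}{n^{(p-1)/2}}\sum_{i_1<\dots<i_p}G_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \mu_G(x)=\frac{e^{H(x)}}{Z_G}.\tag{1}$$
The disorder $G$ consists of independent standard Gaussians, and the mixture $\xi(q)=\sum_p\beta_p^2q^p$ is fixed. The Sherrington–Kirkpatrick (SK) model at inverse temperature $\beta$ has $\xi(q)=\beta^2q^2/2$.

Anari, Das and Haqi [ADH26] gave two parallel samplers for this model. The first has total variation (TV) error $\varepsilon$ and takes time $n^{1/3}\mathrm{polylog}(n/\varepsilon)$. The second takes polylogarithmic time, but controls only the normalized Wasserstein error, and only above a level $\varepsilon_n=o(1)$. Both assume that
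$$\textstyle\sum_p\beta_p\sqrt{p^3\ln p}\ \text{ is at most a small constant.}\tag{2}$$

The second sampler parallelizes algorithmic stochastic localization (ASL) [EMS22, EMS25], whose natural limit lies far beyond (2). Let $\psi(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$ with $Z\sim\mathcal N(0,1)$. The limit is given by
$$\sup_{\gamma\ge0}\ \xi''(\psi(\gamma))\,\psi'(\gamma)<1.\tag{SL}$$
This is the condition $\beta<\beta_1(\xi)$ of [EMS25, (2.10)]. Past it, the state evolution equation acquires several fixed points along the localization path [EMS25, Remark 2.2]. This leads to the question studied here:

*Is polylogarithmic-time sampling in total variation possible in the whole range (SL)?*

### 1.1 Our Contributions

We show that it is.

**Theorem 1.1 (Informal Version of Theorem 3.1).** *Assume (SL). For every $\varepsilon\in(0,1/2)$ there is a parallel algorithm with the following properties.*

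- *For every $G$, it takes $O(\log^3n\,\log(n/\varepsilon))$ parallel time and $\mathrm{poly}(n/\varepsilon)$ work.*
- *With probability at least $1-\varepsilon$ over $G$, its output is within total variation distance $\varepsilon$ of $\mu_G$.*

A simple sufficient condition for (SL) is $\sum_pp\beta_p^2<1$ (see Section 2.3), and (2) implies it. The table compares guarantees at zero field.

| | Error | Parallel time | Pure $p$-spin | SK |
|---|---|---|---|---|
| [ADH26], first sampler | TV | $\widetilde O(n^{1/3})$ | $\beta_p\lesssim(p^3\ln p)^{-1/2}$ | small $\beta$ |
| [ADH26], second sampler | Wasserstein, $\varepsilon>\varepsilon_n$ | polylog | $\beta_p\lesssim(p^3\ln p)^{-1/2}$ | $\beta\le0.375$ |
| [CLYZ25] | TV | polylog | only $p=2$ | $\beta<1/4$ |
| Theorem 1.1 | TV | polylog | includes $\beta_p<p^{-1/2}$ | $\beta<1$ |

For large $p$, Glauber dynamics has exponential worst-case mixing time once $\beta_p$ exceeds a constant multiple of $(\ln p)/p$ [KW26]. Theorem 1.1 therefore covers temperatures that no parallelization based on worst-case mixing of that chain can reach.

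The first sampler of [ADH26] keeps three advantages within the range (2). It allows an external field, its work is polylogarithmic in $1/\varepsilon$, and its exceptional set of disorders is exponentially small. We also do not reach the conjectured dynamical threshold, which is about $\sqrt{2\ln p/p}$ for large $p$.

### 1.2 Related Work

**Sampling from mean-field spin glasses.** Glauber dynamics mixes rapidly under (2) [ABXY24, AJK+24]. The Wasserstein guarantee for ASL in [EMS25] reaches $\beta_p\asymp1/(p\sqrt{\ln p})$, because it needs global convexity of a modified TAP free energy. For SK, Celentano [Cel24] proved local convexity for all $\beta<1$.

Sequential TV samplers for SK are now known for all $\beta<1$. They use ASL with rejection sampling [DLSS26, LSS26], simulated annealing [DHMR26, HLY26], or Glauber dynamics [Ope26]; see also [Li26]. For spherical models, [HMP24, HMRW25] reach the analogue of (SL). The authors of [DHMR26] remark that their method also gives a weak Poincaré inequality for $p$-spin models up to the threshold of [HMP24].

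**Parallel sampling.** Single-site dynamics can be simulated in small depth under Dobrushin-type conditions [LY22], which fail for (1) at constant temperature. Lee [Lee23] obtained time $\widetilde O(\sqrt n)$ under (2). Picard iteration was applied to samplers in [AHL+23, ACV24], and to ASL in [ADH26].

### 1.3 Overview of Our Techniques

Stochastic localization [Eld13] is the diffusion $dy=m(y)\,dt+dB$, where $m(y)$ is the mean of $\mu_G$ tilted by $e^{\langle y,x\rangle}$. ASL replaces this mean by a solution of the TAP equation. We use ASL as a proposal for rejection sampling.

We first complete $H$ to a rotationally invariant field. For $\alpha\in\mathbb N^n$ with $|\alpha|=p\in[2,P]$, put $c_\alpha=\beta_pn^{-(p-1)/2}\sqrt{p!/\alpha!}$, and let $H^+(m)=\sum_\alpha c_\alpha G_\alpha m^\alpha$. The coefficients of the square-free monomials are the input $G$. The algorithm draws the others, denoted $G'$, as independent standard Gaussians. Then $\mathbb EH^+(m)H^+(m')=n\xi(\langle m,m'\rangle/n)$.

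With $Q=\|m\|^2/n$, the TAP free energy on $[-1,1]^n$ is $F=\Psi+U$, where
$$\Psi(m)=\sum_i\int_0^{m_i}\operatorname{atanh},\qquad U(m)=-H^+(m)-\frac n2\big[\xi(1)-\xi(Q)-(1-Q)\xi'(Q)\big].$$
The TAP equation is $\nabla F(m)=y$. The parameters of the algorithm are
$$u=2\ln(n/\varepsilon),\quad T=\lceil8u\rceil,\quad\delta=n^{-5},\quad K=T/\delta,\quad J=\lceil C\ln n\rceil,$$
$$\ell(u)=u^{3/5}+u^{3/2}n^{-1/2},\qquad\bar w=e^{C_1\ell(u)},\qquad N=\lceil2u\bar we^{C_2u^{4/5}}\rceil.$$
The constants $C,C_1,C_2$, and $\Lambda,\tau$ below, depend only on $\xi$.

**Algorithm 1 (Parallel Sampler).** Run $N$ independent copies of Algorithm 2 in parallel. Accept each result $(x,w)$ with probability $\min\{1,w/\bar w\}$. Return the first accepted $x$, or an arbitrary point if there is none.

**Algorithm 2 (Weighted Picard Trial).**

1. Draw $G'$ and independent $g_0,\dots,g_{K-1}\sim\mathcal N(0,I_n)$. Set $y_0=\hat m_0=0$.
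2. Split $(0,K]$ into windows $(k_0,k_1]$ of $\lfloor\tau/\delta\rfloor$ steps, the last possibly shorter. Process them in order as follows.
   - Set $m^{(0)}_k=\hat m_{k_0}$ for all $k$ in the window, and $m^{(j)}_{k_0}=\hat m_{k_0}$ for all $j\ge0$.
   - For $j=1,\dots,J$, in parallel over $k\in(k_0,k_1]$, compute
   $$y_k^{(j)}=y_{k_0}+\sum_{i=k_0}^{k-1}\big(\delta m_i^{(j-1)}+\sqrt\delta g_i\big),\qquad m_k^{(j)}=\mathrm{Solve}\big(y_k^{(j)},\hat m_{k_0}\big).$$
   - Set $\hat m_k=m_k^{(J)}$ and $y_k=y_{k_0}+\sum_{i=k_0}^{k-1}(\delta\hat m_i+\sqrt\delta g_i)$.
3. Draw $x$ from the product law proportional to $e^{\langle y_K,x\rangle}$. Return $x$ and the weight $w$ given by
$$\ln w=H^+(x)-\frac{n\xi(1)}2+\sum_i\ln\cosh y_{K,i}-\sum_{k<K}\Big[\langle\hat m_k,y_{k+1}-y_k\rangle+\frac\delta2\big(n-\|\hat m_k\|^2\big)\Big].\tag{3}$$

**Algorithm 3 ($\mathrm{Solve}(y,m')$).** Set $z=y-\nabla U(m')$. Repeat $J$ times the update $z\leftarrow z-(z+\nabla U(\tanh z)-y)/(1+\Lambda)$. Return $\tanh z$.

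**Exact weights.** The Picard iteration is causal: $\hat m_k$ uses only $g_0,\dots,g_{k-1}$. So $w$ is an exact likelihood ratio, whether or not the iteration converges. It suffices to bound $w$ from above under a planted law, and we never compare a TAP solution with the true tilted mean.

Along a path of TAP solutions, $\ln w$ is essentially $\frac12\int(\operatorname{Tr}(\nabla^2F)^{-1}-n+\|m\|^2)\,dt$. Rejection sampling on path space with this integrand is due to Davies, Lee, Sandhu and Shi [DLSS26, LSS26], who used it for SK.

**Following one TAP solution.** We need the integrand to be of order one. For Picard iteration we also need strong convexity of $F$ within distance $\Omega(\sqrt n)$ of the solution. Global convexity is unavailable, so we argue by continuity in time.

The Kac–Rice formula shows that every solution whose empirical profile is close to the state evolution prediction is in fact twice as close, and has both properties. The solution that starts at $0$ moves in tiny steps, so it never leaves this neighborhood. The Kac–Rice formula was applied to the TAP free energy in [FMM21], and combined with the Sudakov–Fernique inequality in [CFM23], in both cases for quadratic Hamiltonians.

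## 2 Preliminaries

### 2.1 Notation

We assume (SL) and write its supremum as $1-\eta_0$. Constants $c,C>0$ depend only on $\xi$ unless stated otherwise, and $n$ is large. An event has *overwhelming probability* if it fails with probability at most $Ce^{-cn}$.

For $x\in\mathbb R^n$ we write $\|x\|_n=\|x\|/\sqrt n$ and $\bar x=\frac1n\sum_ix_i$. Matrix norms are operator norms. A $\mathrm{GOE}(s)$ matrix is symmetric, with independent centered Gaussian entries of variance $s(1+\delta_{ij})/n$ for $i\le j$.

We work on a PRAM in which real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost.

### 2.2 Gaussian Matrices

We use Gaussian concentration for Lipschitz functions and the Sudakov–Fernique inequality [AT07, Chapter 2]. The latter concerns two continuous Gaussian processes on a compact set with equal means. If the increments of the first have no larger variance than those of the second, then its expected supremum is no larger.

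Fix $\eta,C_0>0$. In the next two lemmas, constants depend only on these. Let $\sigma\in(0,1]^n$, $D=\operatorname{diag}(1/\sigma_i)$ and $S=D^{-1/2}$. Let $s,s_1\in[0,C_0]$ with $s\overline{\sigma^2}\le1-\eta$. For a unit vector $e$ and $\Pi=I-ee^\top$, let
$$X=\Pi W\Pi+\sqrt{s_1/n}\,\big(\Pi ge^\top+eg^\top\Pi\big)+g_0\,ee^\top.\tag{4}$$
Here $W\sim\mathrm{GOE}(s)$ and $g\sim\mathcal N(0,I)$ are independent, and $g_0$ is a centered Gaussian scalar of variance $O(1/n)$. A $\mathrm{GOE}(s)$ matrix has this form with $s_1=s$. Both lemmas are proved in Appendix A.1.

**Lemma 2.1 (Smallest Eigenvalue).** *Let $E$ be symmetric, of rank at most $3$ and norm at most $C_0$. If $D-E-\bar\sigma(s_1-s)ee^\top\succeq\eta I$, then $D+s\bar\sigma I-E-X\succeq cI$ with probability at least $1-e^{-cn}$.*

**Lemma 2.2 (Trace and Determinant).** *Let $M_0=D+s\bar\sigma I-W$. There is $c_1\in(0,1)$ such that the following hold, with $\ln_*\lambda=\ln\max\{\lambda,c_1\}$.*

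*(a) For $1\le u\le cn$, with probability at least $1-Ce^{-u}$,*
$$M_0\succeq c_1D\qquad\text{and}\qquad\operatorname{Tr}M_0^{-1}-n\bar\sigma\le C\sqrt u\,(\sqrt{\bar\sigma}+1/n).$$

*(b) $\mathbb E\exp(4\operatorname{Tr}\ln_*(SM_0S))\le Ce^{2ns\bar\sigma^2}$.*

### 2.3 State Evolution

For $\gamma>0$ put
$$m_*=\tanh(\gamma+\sqrt\gamma Z),\quad\sigma_*=1-m_*^2,\quad f_*=Z/\sqrt\gamma,\quad q=\psi(\gamma),\quad\rho=\min\{\sqrt\gamma,1\}.$$
The density of $\mathcal N(\gamma,\gamma)$ is $e^z$ times an even function. Hence $\mathbb Em_*=\mathbb Em_*^2=q$ and $\mathbb Em_*^3=\mathbb Em_*^4$. Together with Gaussian integration by parts, this gives
$$d:=\mathbb E\sigma_*m_*=\mathbb E\sigma_*m_*^2\in[0,q],\qquad\psi'(\gamma)=1-q-d=\mathbb E\sigma_*^2.\tag{5}$$
It follows that $c\rho^2\le q\le\rho^2$. The variables $m_*/\rho$ and $\rho f_*$ are sub-Gaussian, uniformly in $\gamma$. Since $(p-1)(1-q)q^{p-2}\le1$, we also have $\xi''(q)\psi'(\gamma)\le\sum_pp\beta_p^2$. This proves the sufficient condition stated in Section 1.1.

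By (SL), the map $\gamma\mapsto\gamma-\xi'(\psi(\gamma))$ has derivative in $[\eta_0,1]$. So $\gamma=t+\xi'(\psi(\gamma))$ has a unique solution $\gamma=\gamma_t\ge t$, and it is Lipschitz in $t$. From now on $\gamma$ denotes this solution. Put $s_*=\xi''(q)$ and $\nu=1-s_*\psi'(\gamma)\ge\eta_0$. The next two lemmas hold uniformly in $t>0$.

**Lemma 2.3 (The Fixed Point Is Isolated).** *For $\theta\in\mathbb R^2$ with $|\theta|\le c$, let $R=q+\rho\theta_1$ and $Q=q+\rho^2\theta_2$. Let $z\sim\mathcal N(t+\xi'(R),\,t+\xi'(Q))$, and define*
$$\mathcal T(\theta)=\Big(\frac{\mathbb E\tanh z-q}{\rho},\ \frac{\mathbb E\tanh^2z-q}{\rho^2}\Big).$$
*Then $|\mathcal T(\theta)|\le C|\theta|$ and $|\theta-\mathcal T(\theta)|\ge c|\theta|$.*

*Proof.* We have $\mathcal T(0)=0$. By the heat equation, both expectations have bounded first and second derivatives in $(R,Q)$. The entries of $\nabla\mathcal T$ are the first derivatives multiplied by $1$, $\rho$ or $1/\rho$. Since $(R,Q)$ is $\rho$-Lipschitz in $\theta$, the matrix $\nabla\mathcal T$ is $C$-Lipschitz. By (5),
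$$\nabla\mathcal T(0)=s_*\begin{pmatrix}1-q&-\rho d\\2d/\rho&1-q-3d\end{pmatrix}.$$
This matrix is bounded, and $\det(I-\nabla\mathcal T(0))=\nu(\nu+s_*d)\ge\eta_0^2$. Taylor's theorem gives both claims. ∎

**Lemma 2.4 (A Three-Dimensional Inequality).** *Let $\mathsf y=(1,\ m_*/\rho,\ \rho(f_*+m_*))^\top$ and $k=(1-q)/\gamma$. Put*
$$\Gamma=\mathbb E[\sigma_*\mathsf y\mathsf y^\top],\qquad\mathsf C=\begin{pmatrix}s_*&0&0\\0&-s_*^2k\rho^2&s_*\\0&s_*&0\end{pmatrix}.$$
*Both matrices are bounded, and $\Gamma^{1/2}\mathsf C\Gamma^{1/2}\preceq(1-c)I$.*

*Proof.* Boundedness follows from $\rho^2\le\gamma$ and the sub-Gaussian bounds above. The factor $\rho$ only conjugates $\mathsf C\Gamma$ by a diagonal matrix, so we may set $\rho=1$ to compute $\det(I-\mathsf C\Gamma)$.

For a smooth function $h$ of $\gamma+\sqrt\gamma Z$, we have $\mathbb Ef_*h=\mathbb Eh'$ and $\mathbb Ef_*^2h=\mathbb Eh/\gamma+\mathbb Eh''$. Therefore
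$$\mathbb E\sigma_*f_*=-2d,\qquad\mathbb E\sigma_*m_*f_*=1-q-3d,\qquad\mathbb E\sigma_*f_*^2=k-2(1-q-3d),$$
and
$$\Gamma=\begin{pmatrix}1-q&d&-d\\d&d&1-q-2d\\-d&1-q-2d&k+d\end{pmatrix}.$$
In $I-\mathsf C\Gamma$, add $s_*k$ times the third row to the second. The result is $\nu I+s_*d\,(1,-1,1)^\top(-1,-1,1)$, whose determinant is $\nu^2(\nu+s_*d)\ge\eta_0^3$.

The same bound holds when $s_*$ is replaced by $\theta s_*$ with $\theta\in[0,1]$. So no eigenvalue of $I-\Gamma^{1/2}\mathsf C\Gamma^{1/2}$ crosses zero as $\theta$ goes from $0$ to $1$. The three eigenvalues are thus positive and bounded, and their product is at least $\eta_0^3$. ∎

### 2.4 TAP Free Energy and the Local Solver

We use the following regularity condition, with $\Lambda\ge1$:
$$\|\nabla^2U(m)\|\le\Lambda,\qquad\|\nabla^2U(m)-\nabla^2U(m')\|\le\Lambda\|m-m'\|_n\qquad\text{on }[-1,1]^n.\tag{Reg}$$
Note that $\nabla U(0)=0$ and $\nabla^2\Psi(m)=\operatorname{diag}(1/(1-m_i^2))\succeq I$.

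**Definition 2.5.** A point $m_0\in(-1,1)^n$ is *$(\kappa,r)$-stable* if $\nabla^2F\succeq\kappa I$ on $\mathcal B=\{m\in(-1,1)^n:\|m-m_0\|_n\le r\}$.

The next lemma is proved in Appendix A.2. Its constants depend on $\kappa$ and $\Lambda$.

**Lemma 2.6 (Local Solutions).** *Assume (Reg), and let $m_0$ be $(\kappa,r)$-stable with $r\le1$. Consider all $y$ with $\|y-\nabla F(m_0)\|_n\le\kappa r/(8\Lambda)$.*

*(a) The equation $\nabla F(m)=y$ has a unique solution $\mathsf m(y)$ in $\mathcal B$, and $\mathsf m$ is $1/\kappa$-Lipschitz. The function $\langle y,\mathsf m(y)\rangle-F(\mathsf m(y))$ has gradient $\mathsf m(y)$ and $C$-Lipschitz Hessian $\nabla^2F(\mathsf m(y))^{-1}$.*

*(b) If $m'\in[-1,1]^n$ and $\|m'-m_0\|_n\le r/(8\Lambda)$, then $\|\mathrm{Solve}(y,m')-\mathsf m(y)\|\le n^{-7}$.*

### 2.5 Stochastic Localization and the Planted Model

Let $\mathbb Q$ be the law of $(G,G',(y_k),x)$ when Algorithm 2 is run on a standard Gaussian $G$.

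Under the *planted law* $\mathbb P$, the point $x$ is uniform, $G_\alpha=c_\alpha x^\alpha+\tilde G_\alpha$ for every $\alpha$, and $y_k=t_kx+B_{t_k}$ with $t_k=k\delta$. The standard Gaussians $\tilde G_\alpha$, the Brownian motion $B$ and the point $x$ are independent. Thus
$$H^+(m)=n\xi(\langle m,x\rangle/n)+\tilde H(m),$$
where $\tilde H$ is centered with covariance $n\xi(\langle m,m'\rangle/n)$.

**Lemma 2.7 (The Weight Is Exact).** *Each $\hat m_k$ is a function of $(G,G',y_0,\dots,y_k)$, and with this reading $d\mathbb P/d\mathbb Q=w$. Under $\mathbb P$, the disorder $G$ has density $L(G)=Z_G/\mathbb E_{\mathbb Q}Z_G$ with respect to $\mathbb Q$, and $x$ has conditional law $\mu_G$ given $G$.*

*Proof.* By construction, $\hat m_k$ depends only on $G,G',g_0,\dots,g_{k-1}$. Since $\sqrt\delta g_k=y_{k+1}-y_k-\delta\hat m_k$, the first claim follows by induction.

Take as reference measure standard Gaussian disorder, driftless increments, and counting measure for $x$. The densities of $\mathbb P$ and $\mathbb Q$ are, respectively,
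$$2^{-n}e^{H^+(x)-n\xi(1)/2+\langle x,y_K\rangle-nT/2}\qquad\text{and}\qquad e^{\sum_k(\langle\hat m_k,y_{k+1}-y_k\rangle-\delta\|\hat m_k\|^2/2)}\prod_i\frac{e^{x_iy_{K,i}}}{2\cosh y_{K,i}}.$$
Their ratio is (3). The marginal density of $(G,x)$ under $\mathbb P$ is $e^{H(x)}/\mathbb E_{\mathbb Q}Z_G$, which gives the remaining claims. ∎

By sign symmetry we take $x=\mathbf 1$ when estimating $w$ under $\mathbb P$. A net argument shows that a standard Gaussian tensor of fixed order has injective norm $O(\sqrt n)$ with overwhelming probability. Hence (Reg) holds with overwhelming probability for a suitable $\Lambda$. By a union bound, when $T\le n$ the same is true of
$$\|y_k-y_{k'}\|_n\le3\sqrt{|t_k-t_{k'}|}\qquad\text{whenever }|t_k-t_{k'}|\le1.\tag{Inc}$$

## 3 High Accuracy Parallel Sampler up to the Threshold

This section proves the following theorem.

**Theorem 3.1 (Analysis of Algorithm 1).** *Assume (SL). There are constants $c_*,n_0$ such that the following holds for all $n\ge2$ and $\varepsilon\in(0,1/2)$. Run Algorithm 1 if $n\ge n_0$ and $u\le c_*n$, and sample by enumeration otherwise. The output law $\hat\mu_G$ satisfies*
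$$\mathbb E_G\,d_{\mathrm{TV}}(\hat\mu_G,\mu_G)\le\varepsilon.$$
*The parallel time is $O(\log^3n\,\log(n/\varepsilon))$ and the work is $\mathrm{poly}(n/\varepsilon)$. If $\log(1/\varepsilon)=o(n)$, the work is $n^{P+5}(n/\varepsilon)^{o(1)}$.*

Theorem 1.1 follows by running with error $\varepsilon^2$ and applying Markov's inequality.

### 3.1 Technical Preliminaries

Define the *TAP branch* as follows. Set $m_0=0$. Let $m_{k+1}=\mathsf m(y_{k+1})$ be given by Lemma 2.6 at base point $m_k$, for as long as that lemma applies. Write
$$\bar\sigma_k=1-\|m_k\|_n^2,\qquad\Delta_k=\operatorname{Tr}\nabla^2F(m_k)^{-1}-n\bar\sigma_k.$$
The main probabilistic input is proved in Section 4. We take $c_*$ small enough that $T\le n$, so $K\le n^6$.

**Theorem 3.2 (Stability of the TAP Branch).** *There are $\kappa,r,c_*\in(0,1)$ such that, for $\ln n\le u\le c_*n$, the following hold with $\mathbb P$-probability at least $1-e^{-2u}$.*

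- *Conditions (Reg) and (Inc) hold.*
- *Every $m_k$ with $k\le K$ is defined and $(\kappa,r)$-stable, and $\|m_K-x\|_n\le r$.*
- *$\Delta_k\le C\sqrt u\,(\sqrt{\bar\sigma_k}+1/n)$ whenever $t_k\ge n^{-2}$.*

### 3.2 Analysis of the Picard Iteration

Choose the window length $\tau$ so that $3\sqrt\tau+2\tau\le\kappa r/(8\Lambda)$.

**Lemma 3.3.** *On the event of Theorem 3.2, $\|\hat m_k-m_k\|\le n^{-6}$ for all $k$.*

*Proof.* We use induction over windows. Suppose the bound holds at $k_0$, and let $\mathsf m$ be the map of Lemma 2.6 at base point $m_{k_0}$.

For $k$ in the window, $y_k^{(j)}-y_k=\delta\sum_i(m_i^{(j-1)}-\hat m_i)$ has norm at most $2\tau\sqrt n$. By (Inc), all the $y_k$ and $y_k^{(j)}$ therefore lie in the domain of $\mathsf m$. Moreover $m_k=\mathsf m(y_k)$ throughout the window. Indeed, if this holds at $k$, then $\|m_k-m_{k_0}\|_n\le r/8$. So $m_{k+1}\in\mathcal B$, and uniqueness applies.

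Let $d_j=\max_k\|m_k^{(j)}-m_k^{(j-1)}\|$. Then $\|y_k^{(j+1)}-y_k^{(j)}\|\le\tau d_j$. Since $\tau\le\kappa/2$, Lemma 2.6 gives $d_{j+1}\le d_j/2+2n^{-7}$. Thus $d_J\le5n^{-7}$. Finally $\|y_k-y_k^{(J)}\|\le\tau d_J$, so $\|\hat m_k-m_k\|\le n^{-7}+d_J/2\le n^{-6}$. ∎

### 3.3 Bound on the Importance Weight

**Theorem 3.4.** *For $\ln n\le u\le c_*n$, we have $\mathbb P(\ln w>C_1\ell(u))\le e^{-u}$.*

*Proof.* Work on the event of Theorem 3.2, with $x=\mathbf 1$. Put $\Phi_k=\langle y_k,m_k\rangle-F(m_k)$, so that $\Phi_0=n\xi(1)/2$.

*The endpoint.* The point $\mathbf 1$ lies in the closure of the ball around $m_K$ on which $F$ is convex. Hence $\Phi_K\ge\langle y_K,\mathbf 1\rangle-n\ln2+H^+(\mathbf 1)$, and
$$H^+(\mathbf 1)+\sum_i\ln\cosh y_{K,i}\le\Phi_K+\sum_i\ln(1+e^{-2y_{K,i}})\le\Phi_K+\sum_ie^{-y_{K,i}}.$$
The last sum has mean $ne^{-T/2}\le e^{-3u}$. So it is at most $1$, except with probability $e^{-3u}$. By Lemma 3.3 and (Inc), replacing each $\hat m_k$ by $m_k$ changes (3) by at most $1$. Therefore
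$$\ln w\le2+\sum_{k<K}\Big[\Phi_{k+1}-\Phi_k-\langle m_k,y_{k+1}-y_k\rangle-\frac{\delta n\bar\sigma_k}2\Big].$$

*The increments.* Write $y_{k+1}-y_k=\delta\mathbf 1+\sqrt\delta\,\tilde g_k$ and $A_k=\nabla^2F(m_k)^{-1}$. By Lemma 2.6(a), the $k$-th summand equals
$$\frac\delta2\Delta_k+\frac\delta2\big(\tilde g_k^\top A_k\tilde g_k-\operatorname{Tr}A_k\big)+O\big((n\delta)^{3/2}\big).$$
The error terms sum to $O(Kn^{-6})=O(1)$.

Set $A_k=0$ if $m_k$ is undefined or not stable. Then $A_k$ is bounded and independent of $\tilde g_k$. By successive conditioning, the sum $Y$ of the middle terms satisfies $\mathbb Ee^{nY}\le\exp(CKn^3\delta^2)\le2$. So $Y\le1$ with overwhelming probability.

Times $t_k<n^{-2}$ contribute $O(1/n)$ to $\delta\sum_k\Delta_k$, because $\Delta_k\le n/\kappa$. We conclude that
$$\ln w\le C\sqrt u\,\Big(1+\delta\sum_k\sqrt{\bar\sigma_k}\Big).\tag{6}$$

*Decay of $\bar\sigma_k$.* Let $t=t_k\ge1$. We have $\operatorname{atanh}m_k=y_k-\nabla U(m_k)$ and $\|\nabla U(m_k)\|_n\le\Lambda$. So at most $16\Lambda^2n/t^2$ coordinates of $\nabla U(m_k)$ exceed $t/4$.

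The number $N_t$ of coordinates with $y_{k,i}\le t/2$ is binomial with success probability at most $e^{-t/8}$. Hence $\mathbb Ee^{tN_t/16}\le\exp(ne^{-t/16})$, and $N_t\le16(ne^{-t/16}+9u)/t$ except with probability $e^{-9u}$. All remaining coordinates have $1-m_{k,i}^2\le4e^{-t/2}$.

Thus $\bar\sigma_k\le C(t^{-2}+u/(nt))$, and we take a union bound over $k$. The right side of (6) is then at most $C\sqrt u\,(\ln T+\sqrt{uT/n})\le C_1\ell(u)$. The failure probabilities sum to less than $e^{-u}$. ∎

### 3.4 Lower Tail of the Partition Function

To pass from the planted disorder to the true one, we need a lower bound on $L$. The last step of the proof is a convexity argument of Talagrand [Tal11].

**Lemma 3.5.** *For $u\ge\ln n$, we have $\mathbb Q(\ln L<-C_2u^{4/5})\le e^{-u}$.*

*Proof.* By Lemma 2.7, $\mathbb E_{\mathbb P}(\ln L-\ln w)_+\le\mathbb E_{\mathbb P}[L/w]=1$. Also $\mathbb E_{\mathbb P}(\ln L)_+^2\le Cn^2$, since $\ln L\le\max_xH(x)$. Apply Theorem 3.4 with parameter $2\ln n$, and use Cauchy–Schwarz on its exceptional event. This gives
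$$\mathbb E_{\mathbb P}(\ln L)_+\le C(\ln n)^{3/5}.\tag{7}$$

Let $\phi(\lambda)\ge0$ be the value of $\mathbb E_{\mathbb P}\ln L$ for the mixture $\lambda\xi$. Under the planted law, $G$ is a Gaussian observation of $(c_\alpha x^\alpha)_\alpha$, over square-free $\alpha$, at signal-to-noise ratio $\lambda$. The mutual information of this channel is $\frac\lambda2\sum c_\alpha^2-\phi(\lambda)$. By [GSV05], its derivative in $\lambda$ is half the minimum mean square error, which is nonincreasing. So $\phi$ is convex, and
$$\mathbb E_{\mathbb P}\|\nabla_G\ln L\|^2=\mathbb E_{\mathbb P}\sum c_\alpha^2\,(\mathbb E_{\mu_G}x^\alpha)^2=2\phi'(1)\le\frac{2\phi(1+\eta_0)}{\eta_0}\le C(\ln n)^{3/5}.$$
The last step is (7) for the mixture $(1+\eta_0)\xi$, which also satisfies (SL).

Let $b=C(\ln n)^{3/5}$ with $C$ large, and let $\mathcal A=\{G:1/4\le L\le e^b,\ \|\nabla_G\ln L\|^2\le b\}$. Since $\mathbb P(L<1/4)\le1/4$, Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$. Hence $\mathbb Q(\mathcal A)\ge e^{-b}/2$.

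By Gaussian concentration, $G$ is within distance $C\sqrt{b+u}$ of $\mathcal A$ with $\mathbb Q$-probability at least $1-e^{-u}$. The function $\ln L$ is convex in $G$. On this event, therefore, $\ln L\ge-\ln4-C\sqrt{b(b+u)}\ge-C_2u^{4/5}$. ∎

### 3.5 Proof of Theorem 3.1

If $n<n_0$ or $u>c_*n$, enumeration takes time $O(n)=O(u)$ and work $2^nn^{O(1)}=\mathrm{poly}(n/\varepsilon)$. Assume now that neither holds.

Let $\mathbb P_G,\mathbb Q_G$ be the conditional laws given $G$, so that $d\mathbb P_G/d\mathbb Q_G=w/L$. Put $e_G=\mathbb P_G(w>\bar w)$. The accepted part of one trial is the measure
$$\min\{1,w/\bar w\}\,\mathbb Q_G=(L/\bar w)\min\{1,\bar w/w\}\,\mathbb P_G.$$
Its mass is at least $(1-e_G)L/\bar w$. After normalization it dominates $\mathbb P_G$ restricted to $\{w\le\bar w\}$. So an accepted $x$ is within total variation distance $e_G$ of $\mu_G$.

Call $G$ good if $L\ge e^{-C_2u^{4/5}}$. For large $n$ this implies $L\ge e^{-u/2}$. If $G$ is good and $e_G\le1/2$, then all $N$ trials are rejected with probability at most $e^{-u}$. So the error is at most $2e_G+e^{-u}$ for every good $G$. By Theorem 3.4,
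$$\mathbb E_{\mathbb Q}[e_G;\ G\text{ good}]\le e^{u/2}\,\mathbb P(w>\bar w)\le e^{-u/2}.$$
With Lemma 3.5, the expected error is at most $2e^{-u/2}+2e^{-u}\le4\varepsilon/n\le\varepsilon$.

One evaluation of $\nabla U$ takes time $O(\log n)$ and work $O(n^P)$, and prefix sums take time $O(\log n)$. A trial has $O(u)$ windows, each with $O(J^2)$ rounds of such operations. Selecting the first accepted trial takes time $O(\log N)=O(u)$. So the total time is $O(u\log^3n)$.

The work is $O(NKJ^2n^P)$, and $\ln N=O(u^{4/5}+u\sqrt{u/n})$. This is $O(u)$ in general, and $o(u)$ when $u=o(n)$. ∎

## 4 Stability of the TAP Branch

This section proves Theorem 3.2. We work under $\mathbb P$ with $x=\mathbf 1$. Until Section 4.5 we fix $t\in[n^{-2},n]$, put $y=t\mathbf 1+B_t$, and use the notation of Section 2.3. All bounds are uniform in $t$.

### 4.1 Points with a Gaussian Profile

For $z\in\mathbb R^n$, put $m=\tanh z$, $R=\bar m$, $Q=\|m\|_n^2$ and $\sigma_i=1-m_i^2$. Define $D,S$ as in Section 2.2, and let $M=\nabla^2F(m)$. Set
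$$a=t+\xi'(R),\qquad v=t+\xi'(Q),\qquad s=\xi''(Q),$$
$$f=\frac{z-a\mathbf 1}v,\qquad A=\frac{\langle f,m\rangle}n-\bar\sigma,\qquad\lambda=\frac{sv}{v+sQ}.$$
Let $\mathrm{dist}_t(z)$ be the $W_2$ distance between $\mathcal N(0,1)$ and the empirical law of the coordinates of $\zeta=(z-\gamma\mathbf 1)/\sqrt\gamma$. Let $\mathcal D=\{z:\mathrm{dist}_t(z)\le\omega\}$, where $\omega$ is a sufficiently small constant. Constants in $O(\cdot)$ below do not depend on $\omega$ or $r$.

For $z\in\mathcal D$, couple a uniform index $i$ with $Z$ so that $\mathbb E(\zeta_i-Z)^2\le\omega^2$. Through this index we regard vectors as random variables.

**Lemma 4.1.** *For $z\in\mathcal D$, we have $\|(m-m_*)/\rho\|_{L^2}+\|\rho(f-f_*)\|_{L^2}=O(\sqrt\omega)$ and*
$$\frac{|R-q|+|a-\gamma|}\rho+\frac{|Q-q|+|v-\gamma|}{\rho^2}+|A|=O(\sqrt\omega).$$
*Moreover $s\overline{\sigma^2}\le1-\eta_0/2$ and $\|\mathbf 1-m\|_n\le C/\sqrt\gamma$.*

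*Proof.* Splitting according to whether $|\zeta_i|\le\sqrt\gamma/2$ shows that $1-m_i\le C(1+|\zeta_i|)/\sqrt\gamma$. This gives the last claim. Applied also to $m_*$, it gives $\|m-m_*\|_{L^2}=O(\sqrt\omega)$ when $\gamma>1/\omega$. When $\gamma\le1/\omega$, we use instead $\|m-m_*\|_{L^2}\le\sqrt\gamma\,\omega\le\rho\sqrt\omega$.

The bounds on $R,Q,a,v$ follow, and then the bound on $f$, using $\rho^2\le\gamma$. For $A$, use $\mathbb Ef_*m_*=1-q$. For $s\overline{\sigma^2}$, use (5) and (SL). ∎

### 4.2 The Conditional Law of the Hessian

We have $\nabla F(m)=z-\xi'(R)\mathbf 1-\nabla\tilde H(m)+s\bar\sigma m$. So the TAP equation $\nabla F(m)=y$ reads
$$V:=\nabla\tilde H(m)+B_t=vf+s\bar\sigma m.\tag{8}$$
Let $\mathbb P_z$ be the law conditioned on (8). Let $\varphi_{a,v}$ be the density of $\mathcal N(a\mathbf 1,vI)$, and put
$$\mathsf p(z)=\varphi_{a,v}(z)\,e^{n\lambda A^2/2}.$$

**Lemma 4.2.** *Let $z\in\mathcal D$ and $e=m/\|m\|$. The density of $V$ at the point (8) is at most $e^{-ns\bar\sigma^2/2}\mathsf p(z)$. Under $\mathbb P_z$,*
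$$M=D+s\bar\sigma I-E-X.$$
*Here $X$ has the form (4) with bounded $s_1$, and $E=\xi''(R)\mathbf 1\mathbf 1^\top/n+eh^\top+he^\top$ for a deterministic $h$ with $\|h\|\le C$. In operator norm,*
$$E+\bar\sigma(s_1-s)ee^\top=\tfrac1n\mathsf Y\mathsf C\mathsf Y^\top+O(\sqrt\omega),\qquad\mathsf Y=[\,\mathbf 1,\ m/\rho,\ \rho(f+m)\,]\in\mathbb R^{n\times3}.\tag{9}$$

*Proof.* The covariance of $V$ is $\Sigma=vI+smm^\top/n$, and (8) says that $V=\Sigma f-sAm$. Hence
$$\tilde f:=\Sigma^{-1}V=f-\frac{sA}{v+sQ}\,m,\qquad V^\top\Sigma^{-1}V=v\|f\|^2+ns\bar\sigma^2-n\lambda A^2.$$
Since $\det\Sigma\ge v^n$, the density bound follows.

Write $\xi'''$ and $\xi''''$ for the values at $Q$. Differentiating the covariance of $\tilde H$ gives
$$\operatorname{Cov}(\partial_{ij}\tilde H,V_k)=\frac sn(\delta_{ik}m_j+\delta_{jk}m_i)+\frac{\xi'''}{n^2}m_im_jm_k,$$
$$\operatorname{Cov}(\partial_{ij}\tilde H,\partial_{kl}\tilde H)=\frac sn(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+\frac{\xi'''}{n^2}(\delta_{ik}m_jm_l+\delta_{il}m_jm_k+\delta_{jk}m_im_l+\delta_{jl}m_im_k)+\frac{\xi''''}{n^3}m_im_jm_km_l.$$
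So $\Pi\nabla^2\tilde H\Pi$ has the law of $\Pi W\Pi$, and it is independent of $V$ and of $\nabla^2\tilde He$. The conditional covariance of $\Pi\nabla^2\tilde He$ is $s_1\Pi/n$, where $s_1=s+Q(\xi'''-s^2/v)$. The variance of $e^\top\nabla^2\tilde He$ is $O(1/n)$. This identifies the centered part $X$.

The conditional mean of $\nabla^2\tilde H$ is $\frac sn(\tilde fm^\top+m\tilde f^\top)+\frac{\xi'''}{n^2}\langle\tilde f,m\rangle mm^\top$. Also
$$M=D+s\bar\sigma I-\frac{\xi''(R)}n\mathbf 1\mathbf 1^\top-\nabla^2\tilde H+\frac2n(\bar\sigma\xi'''-s)mm^\top.$$
Thus $E$ has the stated form. Since $\langle\tilde f,m\rangle/n=\bar\sigma+O(|A|)$,
$$E=\frac1n\Big[\xi''(R)\mathbf 1\mathbf 1^\top+s(fm^\top+mf^\top)+(2s-\bar\sigma\xi''')mm^\top\Big]+O(|A|).$$
Adding $\bar\sigma(s_1-s)ee^\top=\bar\sigma(\xi'''-s^2/v)mm^\top/n$ cancels the term in $\xi'''$. Lemma 4.1 then gives (9) and the bound on $h$. ∎

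### 4.3 The Expected Number of Solutions

Call $z\in\mathcal D$ a *candidate* if $\nabla F(m)=y$ and $M\succ0$.

**Lemma 4.3 (Kac–Rice Bound).** *Let $\mathcal A_z$ be a measurable property of $(z,M)$. The expected number of candidates with this property is at most $C\int_{\mathcal D}\mathsf p(z)\,\mathbb P_z(\mathcal A_z)^{1/2}dz$.*

*Proof.* The map $z\mapsto\nabla F(\tanh z)$ has Jacobian matrix $MS^2$. Given $\tilde H$, apply the area formula to this map and integrate against the Gaussian density of $y$. Averaging over $\tilde H$ shows that the expected number equals
$$\int_{\mathcal D}(\text{density of $V$ at (8)})\cdot\mathbb E_z\big[\det(SMS);\ M\succ0,\ \mathcal A_z\big]\,dz.$$
Let $M_0=D+s\bar\sigma I-W$, with $W$ from (4). By Lemma 4.2,
$$M_0-M=\xi''(R)\mathbf 1\mathbf 1^\top/n+eh'^\top+h'e^\top,\qquad\|h'\|\le C(1+\|W\|+\|X\|).\tag{10}$$
This matrix has rank at most $3$. By eigenvalue interlacing, when $M\succ0$,
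$$\det(SMS)\le(\|SMS\|/c_1)^3\exp\operatorname{Tr}\ln_*(SM_0S).$$
The norm $\|SMS\|\le C+\|X\|$ has bounded moments. By Hölder's inequality and Lemma 2.2(b), the conditional expectation is at most $Ce^{ns\bar\sigma^2/2}\mathbb P_z(\mathcal A_z)^{1/2}$. The exponential factor cancels the one in Lemma 4.2. ∎

**Lemma 4.4.** *We have $\int_{\mathcal D}\mathsf p\le n^C$ and $\int_{\{\omega/2\le\mathrm{dist}_t\le\omega\}}\mathsf p\le e^{-cn}$.*

*Proof.* *Freezing the parameters.* Partition $\mathcal D$ into $O(n^{10})$ cells, on each of which $R$ and $Q$ vary by at most $n^{-5}$. In a given cell, let $R',Q',a',v',\lambda'$ be the values at one of its points. Put
$$A'=\frac1n\sum_i\phi(z_i),\qquad\phi(z_i)=\frac{z_i-a'}{v'}\tanh z_i-\operatorname{sech}^2z_i.$$
On $\mathcal D$ we have $v\ge\gamma/2\ge n^{-2}/2$ and $\|z-a\mathbf 1\|^2\le Cn\gamma$. So the partial derivatives of $\ln\mathsf p$ in the parameters $a,v,s,Q$ are $O(n^3)$. On the cell, therefore, $\mathsf p\le2\varphi_{a',v'}e^{n\lambda'A'^2/2}$ and $|A'|\le C\sqrt\omega$.

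*The exponential factor.* Let $\mathbb P'$ be the law $\mathcal N(a'\mathbf 1,v'I)$, and write $z_i=a'+\sqrt{v'}Z_i$. Then $\phi=Z_ik(Z_i)-k'(Z_i)$, where $k(Z_i)=\tanh(z_i)/\sqrt{v'}$. So $\phi$ is centered, and $|\phi|\le C(1+Z_i^2)$. By Gaussian integration by parts, Lemma 2.3 and (5),
$$\operatorname{Var}\phi=\mathbb Ek^2+\mathbb Ek'^2=q/\gamma+\psi'(\gamma)+O(\sqrt\omega).$$
Condition (SL) and $q\le\gamma$ now give
$$\lambda'\operatorname{Var}\phi=\frac{s_*q/\gamma+s_*\psi'(\gamma)}{s_*q/\gamma+1}+O(\sqrt\omega)\le1-c.$$
For small $|\theta|$ we have $\ln\mathbb Ee^{\theta\phi}\le\theta^2\operatorname{Var}\phi/2+C|\theta|^3$. Chernoff's bound with $\theta=\pm\lambda'b$ gives
$$\mathbb P'(|A'|\ge b)\le2e^{-(1+c)n\lambda'b^2/2}\qquad\text{for }0\le b\le C\sqrt\omega.$$
Hence $e^{n\lambda'A'^2/2}\mathbb 1\{|A'|\le C\sqrt\omega\}$ is bounded in $L^{1+c/2}(\mathbb P')$. By Hölder's inequality, every measurable subset $\mathcal S$ of the cell satisfies
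$$\int_{\mathcal S}\mathsf p\le C\,\mathbb P'(\mathcal S)^{c}.\tag{11}$$
Summing over cells proves the first claim.

*The shell.* Let $\theta'=((R'-q)/\rho,\ (Q'-q)/\rho^2)$, so that $|\theta'|=O(\sqrt\omega)$. Fix $\eta>0$. The following hold with $\mathbb P'$-probability at least $1-e^{-c(\eta)n}$.

- The empirical law of the $Z_i$ is within $\eta$ of $\mathcal N(0,1)$ in $W_2$. This distance is $n^{-1/2}$-Lipschitz and has mean $o(1)$.
- The point $((R-q)/\rho,\ (Q-q)/\rho^2)$ is within $\eta$ of $\mathcal T(\theta')$. This is Bernstein's inequality, since $\tanh(z_i)/\rho$ is sub-Gaussian.

Suppose a point $z$ of the cell has both properties. Then $|\theta'-\mathcal T(\theta')|\le2\eta$, so $|\theta'|\le C\eta$ by Lemma 2.3. Thus $|a'-\gamma|\le C\eta\sqrt\gamma$ and $|v'-\gamma|\le C\eta\gamma$, which gives $\mathrm{dist}_t(z)\le C\eta$.

Choose $\eta$ with $C\eta<\omega/2$. The part of the cell in the shell then has exponentially small $\mathbb P'$-probability, and (11) gives the second claim. ∎

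### 4.4 Properties of All Candidates

**Theorem 4.5.** *There are $\kappa,r,c_*>0$ such that, for $\ln n\le u\le c_*n$, with probability at least $1-e^{-9u}$ every candidate satisfies the following.*

1. *$\mathrm{dist}_t(z)\le\omega/2$.*
2. *The point $m$ is $(\kappa,r)$-stable.*
3. *$\operatorname{Tr}M^{-1}-n\bar\sigma\le C\sqrt u\,(\sqrt{\bar\sigma}+1/n)$.*

*Proof.* Item 1 holds with overwhelming probability by Lemmas 4.3 and 4.4. By the same lemmas, it remains to show that items 2 and 3 follow from (Reg) and a property of $(z,M)$ that fails with $\mathbb P_z$-probability at most $e^{-C'u}$. Here $C'$ is a large constant, and the bound must be uniform in $z\in\mathcal D$.

*Item 2.* For $\mathcal I\subseteq[n]$ with $|\mathcal I|\le rn$, let $\sigma_i^{\mathcal I}=1$ on $\mathcal I$ and $\sigma^{\mathcal I}_i=\min\{1,\sigma_i+2\sqrt r\}$ elsewhere. Define $D^{\mathcal I},S^{\mathcal I}$ from $\sigma^{\mathcal I}$. Then $\|\sigma^{\mathcal I}-\sigma\|_n\le3\sqrt r$. By Lemma 4.1 and the bounded fourth moments of $\mathsf y$,
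$$\tfrac1n\mathsf Y^\top(S^{\mathcal I})^2\mathsf Y=\Gamma+O(\sqrt\omega+\sqrt r).$$
For small $\omega$ and $r$, Lemma 2.4 therefore gives $\frac1nS^{\mathcal I}\mathsf Y\mathsf C\mathsf Y^\top S^{\mathcal I}\preceq(1-c)I$. By (9) and Lemma 4.1,
$$D^{\mathcal I}-E-\overline{\sigma^{\mathcal I}}(s_1-s)ee^\top\succeq cI,\qquad s\,\overline{(\sigma^{\mathcal I})^2}\le1-\eta_0/4.$$
Lemma 2.1 now yields $D^{\mathcal I}+s\overline{\sigma^{\mathcal I}}I-E-X\succeq c_2I$ with probability at least $1-e^{-c_2n}$. The constant $c_2$ does not depend on $r$.

Choose $r$ so small that there are at most $e^{c_2n/2}$ sets $\mathcal I$, and so that $3s\sqrt r$ and $\Lambda r$ are at most $c_2/4$. With $\mathbb P_z$-probability at least $1-e^{-c_2n/2}$,
$$D^{\mathcal I}+\nabla^2U(m)\succeq\tfrac34c_2I\qquad\text{for all }\mathcal I.\tag{12}$$
Now let $\|m'-m\|_n\le r$. The set $\mathcal I=\{i:|m_i'-m_i|>\sqrt r\}$ has at most $rn$ elements, and $\nabla^2\Psi(m')\succeq D^{\mathcal I}$. So (12) and (Reg) give $\nabla^2F(m')\succeq\frac12c_2I$.

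*Item 3.* Assume (12), the bound $\|W\|+\|X\|\le C$, and the event of Lemma 2.2(a) with parameter $2C'u$. For small $c_*$, these fail with total probability at most $e^{-C'u}$.

Since $M\succeq cI$ and $M\succeq D-CI$, we have $M\succeq cD$. Hence $\|M^{-1}b\|+\|M_0^{-1}b\|\le C\|Sb\|$ for every vector $b$. Moreover
$$\|S\mathbf 1\|^2/n=\bar\sigma,\qquad\|Se\|^2=1-\overline{m^4}/Q\le1-Q=\bar\sigma.$$
By (10), it follows that
$$\operatorname{Tr}M^{-1}-\operatorname{Tr}M_0^{-1}=\operatorname{Tr}\big(M^{-1}(M_0-M)M_0^{-1}\big)=O(\sqrt{\bar\sigma}).$$
Lemma 2.2(a) completes the proof. ∎

### 4.5 Proof of Theorem 3.2

We may assume (Reg) and (Inc).

*Times up to $t=n^{-2}$.* Let $s_0=\xi''(0)\le1-\eta_0$. Then $\nabla^2F(0)=M_0-s_0\mathbf 1\mathbf 1^\top/n$, where $M_0=(1+s_0)I-W$ and $W\sim\mathrm{GOE}(s_0)$. By Lemma 2.1 with $\sigma=\mathbf 1$, both $M_0$ and $\nabla^2F(0)$ are at least $cI$ with overwhelming probability.

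After decreasing $\kappa$ and $r$, (Reg) shows that $0$ is $(\kappa,2r)$-stable. By induction, $\|m_k\|\le\|y_k\|/\kappa=O(n^{-1/2})$ for $t_k\le n^{-2}$. All these points are $(\kappa,r)$-stable.

At $t=n^{-2}$, Taylor expansion of the TAP equation gives $\nabla^2F(0)z=B_t+O(n^{-3/2})$ in Euclidean norm. Also $t/\gamma_t=1-s_0+o(1)$. With $g=B_t/\sqrt t$, we get
$$\big\|\zeta-\sqrt{1-s_0}\,\nabla^2F(0)^{-1}g\big\|_n=o(1).$$
For any fixed $\eta>0$, the following hold with overwhelming probability.

- $\|(\nabla^2F(0)^{-1}-M_0^{-1})g\|_n\le\eta$, because this matrix is bounded, has rank at most one, and is independent of $g$.
- $\|M_0^{-1}g\|_n^2$ is within $\eta$ of $1/(1-s_0)$. This follows from concentration, since $1/(1-s_0)$ is the integral of $(1+s_0-x)^{-2}$ against the semicircle law of variance $s_0$.

The vector $M_0^{-1}g$ is rotationally invariant. So, with overwhelming probability, $\zeta$ is within $C\eta$ in $\|\cdot\|_n$ of a standard Gaussian vector. Taking $\eta$ small gives $\mathrm{dist}_t(z)\le\omega/2$ with overwhelming probability.

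*Later times.* Assume the event of Theorem 4.5 at every $t_k\ge n^{-2}$. The total failure probability is at most $(K+1)e^{-9u}+Ce^{-cn}\le e^{-2u}$.

Write $z_k=\operatorname{atanh}m_k$. Suppose that $m_k$ is stable and $\mathrm{dist}_{t_k}(z_k)\le\omega/2$. By Lemma 2.6, $m_{k+1}$ is defined, $\nabla^2F(m_{k+1})\succ0$, and $\|m_{k+1}-m_k\|_n\le C\sqrt\delta$. Since $z_k=y_k-\nabla U(m_k)$, we also have $\|z_{k+1}-z_k\|_n\le C\sqrt\delta$.

Now $\gamma_{t_k}\ge n^{-2}$ and $|\gamma_{t_{k+1}}-\gamma_{t_k}|\le C\delta$. So $\zeta$ moves by $O(n^{-3/2})$ in $\|\cdot\|_n$, and $z_{k+1}$ is a candidate at time $t_{k+1}$. Theorem 4.5 restores the induction hypothesis and bounds $\Delta_{k+1}$. It also applies at $t=n^{-2}$ itself.

Finally, Lemma 4.1 gives $\|\mathbf 1-m_K\|_n\le C/\sqrt T\le r$. ∎

## A.1 Estimates for Gaussian Matrices

**Proof of Lemma 2.1.** Put $B=D-E-\bar\sigma(s_1-s)ee^\top$ and $\Theta=s\Pi+s_1ee^\top$. Then $D+s\bar\sigma I-E=B+\bar\sigma\Theta$. We must bound
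$$\Xi=\sup_{\|x\|=1}x^\top(X-B-\bar\sigma\Theta)x.$$
The term $g_0ee^\top$ contributes $o(1)$ to $\mathbb E\Xi$. For all vectors $b,b'$,
$$\|bb^\top-b'b'^\top\|_F^2\le2\,\big\|\,\|b\|b-\|b'\|b'\big\|^2.$$
Condition on $g$ and apply the Sudakov–Fernique inequality. It lets us replace $x^\top\Pi W\Pi x$ by $2\sqrt{s/n}\,\|\Pi x\|\langle\Pi g',x\rangle$, where $g'$ is a fresh standard Gaussian vector.

Let $\epsilon>0$ be a small constant and $\theta=\bar\sigma+\epsilon$. By the AM–GM inequality,
$$2\sqrt{s/n}\,\|\Pi x\|\langle\Pi g',x\rangle+2\sqrt{s_1/n}\,\langle e,x\rangle\langle\Pi g,x\rangle\le x^\top(\theta\Theta+\mathsf G)x,\qquad\mathsf G=\frac{\Pi(gg^\top+g'g'^\top)\Pi}{\theta n}.$$
With $B'=B-\epsilon\Theta-\epsilon^2I\succeq\frac\eta2I$, we obtain $\mathbb E\Xi\le-\epsilon^2+\mathbb E\lambda_{\max}(\mathsf G-B')+o(1)$.

The matrices $B'$ and $D-(\epsilon s+\epsilon^2)I$ have bounded inverses and differ by a matrix of bounded rank. So
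$$\frac1n\operatorname{Tr}B'^{-1}=\frac1n\sum_i\frac{\sigma_i}{1-(\epsilon s+\epsilon^2)\sigma_i}+O(1/n)\le\bar\sigma+\epsilon s\overline{\sigma^2}+C\epsilon^2+O(1/n)\le\theta-\frac{\epsilon\eta}2.$$
The $2\times2$ Gram matrix of $\Pi g,\Pi g'$ in the inner product $B'^{-1}/n$ is within $O(n^{-1/2})$ in $L^2$ of $(\frac1n\operatorname{Tr}B'^{-1})I_2$. Hence $\mathsf G\preceq B'$ with probability $1-o(1)$. As $\|\mathsf G\|$ has a bounded second moment, $\mathbb E\Xi\le-\epsilon^2+o(1)$.

Finally, $\Xi$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussians. Concentration finishes the proof. ∎

**Proof of Lemma 2.2.** For $\theta\in[0,1]$, let
$$M(\theta)=D+\theta s\bar\sigma I-\sqrt\theta W,\qquad\mathcal R=M(\theta)^{-1},\qquad\Delta=\operatorname{Tr}\mathcal R-n\bar\sigma.$$
By Lemma 2.1, for each $\theta$ the event $\{M(\theta)\succeq2cI,\ \|W\|\le C\}$ has overwhelming probability, uniformly in $\theta$. Let $\chi\in[0,1]$ be a cutoff that equals $1$ on this event and vanishes outside the convex set
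$$\mathcal G=\{W:M(\theta)\succeq cI,\ \|W\|\le C+1\}.$$
We take $\chi$ to be $O(1)$-Lipschitz in $W$ and continuous in $\theta$. On $\mathcal G$ we also have $M(\theta)\succeq D-O(1)I$. So $M(\theta)\succeq2c_1D$ there for some $c_1\in(0,1)$, and $\mathcal R\preceq CS^2$.

Gaussian integration by parts gives
$$\mathbb E[\chi W\mathcal R]=\frac{\sqrt\theta s}n\,\mathbb E\big[\chi\big((\operatorname{Tr}\mathcal R)\mathcal R+\mathcal R^2\big)\big]+O(e^{-cn}),\tag{13}$$
where the error comes from derivatives of $\chi$. Since $\mathcal R=S^2+S^2(\sqrt\theta W-\theta s\bar\sigma I)\mathcal R$, we get
$$\mathbb E[\chi(\mathcal R-S^2)]=\frac{\theta s}n\,\mathbb E\big[\chi S^2(\Delta\mathcal R+\mathcal R^2)\big]+O(e^{-cn}).\tag{14}$$

(a) On $\mathcal G$, the gradient of $\Delta$ in $W$ has Frobenius norm at most $\|\mathcal R^2\|_F\le C\sqrt{n\bar\sigma}$. Extend $\Delta$ from $\mathcal G$ to a function bounded by $Cn$ with the same Lipschitz constant. The extension is sub-Gaussian about its mean at scale $C\sqrt{\bar\sigma}$. That mean is within $O(e^{-cn})$ of $b_\theta:=\mathbb E[\chi\Delta]$.

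Put $\varrho=\sqrt{\bar\sigma}+1/n$. It remains to show that $|b_1|\le C\varrho$. We have $\mathbb E[\chi|\Delta-b_\theta|]\le C\varrho$, so (14) gives $\|\mathbb E[\chi\mathcal R]-S^2\|\le C(|b_\theta|+1)/n$. Taking the trace of (14) then gives
$$b_\theta=\theta s\,b_\theta\Big(\overline{\sigma^2}+O\big((|b_\theta|+1)/n\big)\Big)+O(\varrho).$$
Since $s\overline{\sigma^2}\le1-\eta$, for each $\theta$ either $|b_\theta|\le C\varrho$ or $|b_\theta|\ge cn$. The function $b_\theta$ is continuous and $b_0=0$. So the first alternative always holds.

(b) Let $Y(\theta)=\operatorname{Tr}\ln_*(SM(\theta)S)$, so that $Y(0)=0$. This function is absolutely continuous, with $|Y'|\le Cn(1+\|W\|/\sqrt\theta)$. On $\mathcal G$ we have $Y'=\operatorname{Tr}[\mathcal R(s\bar\sigma I-W/(2\sqrt\theta))]$. By (13),
$$\mathbb EY'=\mathbb E\Big[\chi\Big(s\bar\sigma\operatorname{Tr}\mathcal R-\frac s{2n}(\operatorname{Tr}\mathcal R)^2-\frac s{2n}\operatorname{Tr}\mathcal R^2\Big)\Big]+O\Big(\frac{e^{-cn}}{\sqrt\theta}\Big)\le\frac{ns\bar\sigma^2}2+O\Big(\frac{e^{-cn}}{\sqrt\theta}\Big).$$
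Hence $\mathbb EY(1)\le ns\bar\sigma^2/2+1$. By the Hoffman–Wielandt inequality, $Y(1)$ is $C\sqrt n$-Lipschitz in $W$ for the Frobenius norm. It is therefore sub-Gaussian about its mean at a constant scale, which proves (b). ∎

## A.2 Analysis of the Local Solver

**Proof of Lemma 2.6.** (a) Let $m^\star$ minimize $F_y=F-\langle y,\cdot\rangle$ over the closure of $\mathcal B$. Strong convexity gives $\|m^\star-m_0\|_n\le2\|y-\nabla F(m_0)\|_n/\kappa<r$. The infinite slope of $\Psi$ keeps $m^\star$ off the boundary of the cube. So $\nabla F(m^\star)=y$.

Uniqueness and the Lipschitz bound follow from strong convexity. The derivative formulas follow from the implicit function theorem.

At two points $m,m'\in\mathcal B$, write $M=D+\nabla^2U(m)$ and $M'=D'+\nabla^2U(m')$. Then
$$M^{-1}-M'^{-1}=(M^{-1}D)(D^{-1}-D'^{-1})(D'M'^{-1})+M^{-1}\big(\nabla^2U(m')-\nabla^2U(m)\big)M'^{-1}.$$
The matrix $M^{-1}D=I-M^{-1}\nabla^2U(m)$ is bounded, and so is $D'M'^{-1}$. Hence the right side is $O(\|m-m'\|)$.

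(b) We localize the mirror descent analysis of [LFN18]. Let $\mathsf D(b,m)=\Psi(b)-\Psi(m)-\langle\nabla\Psi(m),b-m\rangle$. With $z=\operatorname{atanh}m$ and $z^\star=\operatorname{atanh}m^\star=y-\nabla U(m^\star)$, we have
$$\tfrac12\|m-m^\star\|^2\le\mathsf D(m^\star,m)\le\tfrac12\|z-z^\star\|^2.$$
The starting point of Algorithm 3 satisfies $\|z-z^\star\|_n\le\Lambda\|m'-m^\star\|_n\le r/4$. So it lies in $\mathcal S=\{m:\mathsf D(m^\star,m)\le nr^2/32\}$. Every point of $\mathcal S$ is within $r/2$ of $m_0$ in $\|\cdot\|_n$.

By (Reg), $\nabla^2F\preceq(1+\Lambda)\nabla^2\Psi$ everywhere. On $\mathcal B$ we also have $\nabla^2F\succeq\kappa'\nabla^2\Psi$, where $\kappa'=\kappa/(\kappa+\Lambda)$. For $m\in\mathcal S$ and $0<\theta\le1/(1+\Lambda)$, let $m^\theta=\tanh(z-\theta\nabla F_y(m))$. Then
$$F_y(m^\theta)\le F_y(m)+\langle\nabla F_y(m),m^\theta-m\rangle+\theta^{-1}\mathsf D(m^\theta,m),$$
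$$F_y(m^\star)\ge F_y(m)+\langle\nabla F_y(m),m^\star-m\rangle+\kappa'\mathsf D(m^\star,m),$$
$$\theta\langle\nabla F_y(m),m^\theta-m^\star\rangle=\mathsf D(m^\star,m)-\mathsf D(m^\star,m^\theta)-\mathsf D(m^\theta,m).$$
Combining these gives
$$\mathsf D(m^\star,m^\theta)+\theta\big(F_y(m^\theta)-F_y(m^\star)\big)\le(1-\theta\kappa')\,\mathsf D(m^\star,m).$$
Whenever $m^\theta\in\mathcal B$, the second term on the left is nonnegative, so $m^\theta\in\mathcal S$. By continuity in $\theta$, the curve $m^\theta$ never leaves $\mathcal S$.

Each iteration of Algorithm 3 therefore multiplies $\mathsf D(m^\star,\cdot)$ by at most $1-\kappa'/(1+\Lambda)$. So $J=\lceil C\ln n\rceil$ iterations give error at most $n^{-7}$. ∎
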